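# Tight Lower Bounds for Distributed Stable Matching with Common Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable matching is a global problem in the distributed setting. Hirvonen and Ranjbaran showed that it becomes local when one side, the providers, shares a ranking of the other side, the clients, into $S$ preference classes. Their truthful mechanism takes $O(S\Delta_H+\log^* n)$ rounds. Here $\Delta_H$ bounds the number of clients that one client is tied with at its providers, and it is at most the product $\Delta_C\Delta_P$ of the maximum degrees of the two sides.

We prove three lower bounds in the LOCAL model, each for networks that are large enough in terms of the other parameters. First, every algorithm for integral stable matching, truthful or not, needs $S(\Delta_H+1)-2$ rounds. Second, with maximum degree $\Delta\ge 33$, even fractional stable matching needs $\Omega(S\Delta)$ rounds, and this holds for randomised and quantum algorithms with success probability $0.9$. Third, for $\Delta_C\ge5$ and $\Delta_P\ge 2$, deferred acceptance needs $\Omega(S\Delta_C\Delta_P+\log^* n)$ rounds with any tie-breaking that is independent of the clients' reports. All three bounds are tight up to constant factors.

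## 1 Introduction

In the stable matching problem, clients and providers form a bipartite graph, and each agent ranks its neighbours. The task is to find a matching in which no adjacent client and provider both strictly prefer each other to their assigned matches. The deferred acceptance algorithm [12] finds one, and no client can gain by misreporting its preferences to it [10, 21]. As a distributed task, however, the problem requires $\Omega(n)$ rounds even on a path [11].

Hirvonen and Ranjbaran [16] avoid this bound by assuming that the providers rank the clients by a common score with $S$ values. They break ties by coloring the *conflict graph* $H$, which joins clients that have the same score and share a provider. This refines each class into $\Delta_H+1$ subclasses, after which deferred acceptance stops within $2S(\Delta_H+1)-1$ rounds.

The subclasses are served one after another, which suggests several ways to save time. The classes might be pipelined, giving $O(S+\Delta_H)$ rounds. Randomness might reduce the dependence on the degree to logarithmic, as it does for maximal matching [4]. Fractional solutions might be easier, since tied clients can share a provider. Finally, a better way to break ties might avoid coloring altogether. We show that, in large networks, each of these meets a lower bound.

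### 1.1 Our contribution

We first give the results informally. Let $\Delta_C$ and $\Delta_P$ bound the degrees of the clients and the providers, and let $\Delta=\max\{\Delta_C,\Delta_P\}$. (The informal statements in [16] use $\Delta$ for the product.)

Our first result shows that the term $S\Delta_H$ in the main theorem of [16] is optimal, even with unbounded messages and no incentive constraints.

**Theorem 1** (Informal, Theorem 4). *For sufficiently large $n$, computing an integral stable matching, deterministically or with high probability, requires $S(\Delta_H+1)-2$ rounds. This holds on forests in which each provider has at most two neighbours.*

The deferred acceptance phase of [16] is thus within a factor of about two of the optimum. The threshold on $n$ is small enough to exclude a running time of $o(S\Delta_H)+O(\log^* n)$.

Our second result uses providers of larger degree and covers more algorithms.

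**Theorem 2** (Informal, Theorem 5). *For $\Delta\ge33$, computing a fractional stable matching with probability $0.9$ requires $\Omega(\min\{S\Delta,\ \log n/\log\log n\})$ rounds. This holds with unit loads and capacities, and for algorithms that use shared randomness or quantum communication.*

A simple non-truthful algorithm takes $2S\Delta_C$ rounds (Proposition 1), so the complexity in large networks is $\Theta(S\Delta)$. For $S=1$ the problem asks only for a matching in which no client prefers a free provider to its own match. Every matching that is Pareto-optimal for the clients has this property, so the bound also applies to house allocation. For $\Delta=\Theta(\log n)$ it separates both problems exponentially from maximal matching, which then takes $\operatorname{poly}(\log\log n)$ randomised rounds [4].

The provider degree and the term $\log^* n$ do not appear in Proposition 1. Our third result shows that the approach of [16] needs both.

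**Theorem 3** (Informal, Theorem 6). *Let $\Delta_C\ge5$ and $\Delta_P\ge2$, and let $n$ be sufficiently large. Every mechanism that breaks ties independently of the clients' reports and outputs a stable matching of the resulting strict instance, deterministically or with high probability, requires $\Omega(S\Delta_C\Delta_P+\log^* n)$ rounds.*

Different providers may break ties differently, and the matching may be computed in any way. For example, with $S=1$ and $\Delta_C=5$ a stable matching can be found in ten rounds, but every such mechanism needs $\Omega(\Delta_P+\log^* n)$ rounds.

Theorem 3 does not cover all truthful mechanisms, and we leave open whether some other deterministic truthful mechanism avoids the factor $\Delta_P$. Some condition on $n$ is necessary in all three theorems: breaking ties along a network decomposition [22] gives a LOCAL algorithm with $S\cdot\operatorname{poly}(\log n)$ rounds.

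The first two theorems rest on one observation. For suitable preferences, a client can be rejected by a provider only if a long sequence of other rejections leads up to it. A fast algorithm cannot see such a sequence, so it must avoid the rejection. We then show that the rejection cannot be avoided everywhere, by a game argument in Section 3 and by counting in Section 4.

### 1.2 Related work

Irving, Manlove, and Scott [18] studied common preferences under the name of master lists. Hirvonen and Ranjbaran [16] gave the distributed mechanisms considered here, including fractional and fair variants. They later asked whether truthfulness has a cost in locality [17]. For general preferences, Chang and Chatterjee [8] recently obtained almost stable matchings in a constant number of rounds using shared randomness. Our bounds concern exact stability.

To our knowledge, the best previous lower bounds for our problem are inherited from other problems. The path argument of Floréen, Kaski, Polishchuk, and Suomela [11] gives $\Omega(S)$. Stable matchings are maximal, so the $\Omega(\Delta)$ bound of Balliu et al. [2] applies in large networks. Both sides have degree $\Delta$ in their instances, so these results together give $\Omega(S+\sqrt{\Delta_H})$. For randomised algorithms, Khoury and Schild [19] give $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. Göös, Hirvonen, and Suomela [15] prove an $\Omega(\Delta)$ bound for maximal fractional matching when the running time is independent of $n$.

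Our basic observation is closest in spirit to the lower bound for greedy coloring by Gavoille, Klasing, Kosowski, Kuszner, and Navarra [13]. In a greedy coloring, too, a large label implies a long path of smaller labels.

Lemma 3 below is not a new idea. It is a hypergraph form of the sinkless orientation lower bound [6], proved with the games of Marks [23] and the ID graph technique [5, 7]. We include a proof because we need a specific formulation. Balliu, Brandt, Kuhn, and Olivetti [3] proved a bound of degree times rank for maximal matching in hypergraphs, which is the closest precedent for the product $\Delta_C\Delta_P$ in Theorem 3. The division of labels into intervals in Section 5 follows the coloring bounds in [3, 23].

## 2 Background and definitions

### 2.1 Stable matching

An *instance* consists of a bipartite graph $G=(C\cup P,E)$, a score function $s\colon C\to[S]$, and a strict preference list $>_v$ of each client $v$ over its neighbours. Providers prefer smaller scores. The parameters $S,\Delta_C,\Delta_P,\Delta_H$ are upper bounds, and $G$ need not be connected.

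Our lower bounds use only unit loads and capacities. A *fractional matching* is then a function $m\colon E\to[0,1]$ whose sum at each agent is at most $1$. The agent is *saturated* if this sum is $1$. The matching is *integral* if its values are $0$ and $1$. A client $v$ *passes* a neighbour $p$ if
$$\sum_{q\,\ge_v\, p} m(v,q)<1,$$
that is, if some load of $v$ is unassigned or is assigned to a provider worse than $p$. The matching is *stable* if

> whenever $v$ passes $p$, the provider $p$ is saturated, and $s(u)\le s(v)$ for every $u$ with $m(u,p)>0$.

This says exactly that there is no blocking pair.

### 2.2 Distributed algorithms

We use the LOCAL model [20] with $n$ agents and identifiers in $[n]$. As in [16], the communication network is $G$ together with a link between any two clients that share a provider. Lower bounds for this network also hold without the extra links. Initially an agent knows $n$, the parameters, its own input, and the identifiers of its network neighbours. A provider also knows the scores of its neighbours. Each client outputs the values of $m$ on its edges.

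The *$T$-round view* of a client $v$ is the initial knowledge of all agents within $T$ links of it. Distances between agents are always measured in $G$. The view contains only the lists of clients within distance $2T$ of $v$, and it is determined by the part of the instance within distance $2T+2$.

In a $T$-round algorithm, the view of $v$ determines the distribution of its output. This remains true with shared randomness, quantum communication, and prior entanglement [14]. *With high probability* means with probability at least $1-1/n$ on every instance.

Call an instance *$n_0$-small* if all agents with identifiers above $n_0$ are isolated providers. In Sections 3 and 5 we rule out deterministic algorithms that are correct on all $n_0$-small instances. A standard argument [9] then handles randomised algorithms.

**Lemma 1.** *Let $n_0\ge\max\{4,S\}$ and $n\ge 2^{n_0^3}$. If an algorithm is correct with high probability, then for some fixed choice of its random bits it is correct on all $n_0$-small instances.*

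*Proof.* Such an instance is specified by the side, score, and list of $n_0$ agents. There are therefore at most $(n_0+1)^{n_0(n_0+1)}<2^{n_0^3}$ of them. Take a union bound. ∎

### 2.3 Immediate acceptance

For comparison, we record what the well-known immediate acceptance algorithm, or Boston mechanism [1], gives when run one class at a time. It is not truthful.

**Proposition 1.** *An integral stable matching can be computed deterministically in $2S\Delta_C$ rounds.*

*Proof.* For $t=1,\dots,S$, and within that for $j=1,\dots,\Delta_C$, each unmatched client of class $t$ proposes to its $j$th provider, if it has one. A free provider that receives proposals accepts one permanently. If $v$ passes $p$ at the end, then $p$ refused $v$, so $p$ is matched to a client of class at most $s(v)$. ∎

The same algorithm handles arbitrary loads and capacities: a client offers all its remaining load, and a provider accepts as much as fits.

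## 3 A lower bound for all algorithms

In this section we show that $\Omega(S\Delta_H)$ rounds are necessary even when each provider has two neighbours.

### 3.1 The basic argument

An instance is *graded* if its providers have levels $\lambda(p)\in\{1,2,\dots\}$ with two properties.

- **(G1)** If $q$ immediately precedes $p$ on the list of some client, then $\lambda(q)\ge\lambda(p)-1$.
- **(G2)** If $p$ is first on the list of $u$ and $\lambda(p)>1$, then $s(v)<s(u)$ for every other neighbour $v$ of $p$.

Removing all edges of a client preserves both properties.

**Lemma 2.** *In a graded instance, let $v$ be a client whose ball of radius $2L$ induces a tree, and let $p$ be a neighbour of $v$ with $\lambda(p)\ge L$. Suppose an algorithm runs in $T\le L-2$ rounds. Suppose also that it outputs a stable fractional matching with probability at least $1-\delta$ on each instance obtained from this one by isolating clients. Then, on the original instance, $v$ passes $p$ with probability at most $\delta$.*

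*Proof.* We first prove the following for every stable fractional matching of every graded instance. If a client $w$ passes a provider $q$ with $\lambda(q)\ge \ell\ge1$, then some non-backtracking walk of length $2\ell$ begins with $w,q$.

The provider $q$ is saturated and $m(w,q)<1$. Hence there is a client $u\ne w$ with $m(u,q)>0$ and $s(u)\le s(w)$. If $\ell=1$, the walk is $w,q,u$. If $\ell>1$, then (G2) shows that $q$ is not first on the list of $u$. Let $q'$ be its immediate predecessor. Then $u$ passes $q'$ because $m(u,q)>0$, and $\lambda(q')\ge \ell-1$ by (G1). By induction, a non-backtracking walk of length $2\ell-2$ begins with $u,q'$. We append it to $w,q,u$.

Now isolate every client at distance more than $2T+2$ from $v$. The new instance is graded, and the view of $v$ is unchanged. The component of $v$ is a tree of depth at most $2T+3<2L$, so no non-backtracking walk of length $2L$ starts at $v$. Thus $v$ does not pass $p$ in any stable fractional matching of the new instance. The output of $v$ determines whether it passes $p$, and this output has the same distribution in both instances. ∎

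To apply the lemma, we must force some client to pass a provider of high level. We use an auxiliary problem for this.

A *$(K,D)$-system* on the node set $[\nu]$ is a set $X$ of edges. Each edge is a set of $D$ nodes and has a color in $[K]$. Edges of the same color are disjoint, and the node–edge incidence graph is a forest. Two nodes are one *hop* apart if they share an edge.

The *$r$-view* of a node $x$ is the set of colored edges that contain a node within $r-1$ hops of $x$. A rule that assigns a color $F(X,x)\in[K]$ to every system $X$ and node $x$ is *$r$-local* if its value depends only on $x$ and the $r$-view of $x$. An edge $e\in X$ of color $i$ is *unanimous* if $F(X,x)=i$ for all $x\in e$.

**Lemma 3.** *For all $K,r\ge1$ and $D\ge2$ there is $\nu=(2K)^{O(rD)}$ such that, for every $r$-local rule, some $(K,D)$-system on $[\nu]$ has a unanimous edge.*

We prove the lemma in Section 3.2.

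**The graph of a system.** Let $K=Sk$. We say that the colors $(t-1)k+1,\dots,tk$ *belong to class $t$*. From a $(K,D)$-system $X$ we build a graph $G(X)$ as follows.

1. Each node $x$ gives $S$ clients $x_1,\dots,x_S$, with $s(x_t)=t$.
2. For $t<S$, a *bridge* provider $b(x,t)$ is adjacent to $x_t$ and $x_{t+1}$.
3. Let color $i$ belong to class $t$. Each edge $e$ of color $i$ gives one provider, adjacent to $x_t$ for all $x\in e$. If $x$ is in no edge of color $i$, then $x_t$ gets a provider of degree one instead. In both cases we call this provider $p(x,i)$.

The graph $G(X)$ is a forest, since it arises from the incidence forest by expanding nodes into paths and adding leaves.

We identify clients and bridges by their type and the pair $(x,t)$. We identify $p(x,i)$ by $i$ and the smallest node that uses it. Fix an encoding of these names in $[n_0]$, where $n_0=4K\nu$, and give all unused identifiers in $[n]$ to isolated providers. The ball of radius $2T+2$ around $x_t$, with its identifiers, is then determined by $x_t$ and the $(T+1)$-view of $x$.

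**Theorem 4.** *For all $S,k\ge1$ there is $n_0=(2Sk)^{O(Sk)}$ such that the following holds. Consider instances with $S$ classes in which $G$ is a forest, $\Delta_P=2$, $\Delta_C=k+2$, and $\Delta_H=k$. If $n\ge n_0$, every deterministic algorithm for integral stable matching takes at least $S(k+1)-2$ rounds. If $n\ge2^{n_0^3}$, so does every algorithm that succeeds with high probability.*

*Proof.* Take $\nu$ from Lemma 3 with $K=Sk$, $D=2$, and $r=S(k+1)$. By Lemma 1, it suffices to consider a deterministic algorithm that is correct on the $n_0$-small instances of the stated kind. Put $L=S(k+1)-1$, and suppose the algorithm takes $T\le L-2$ rounds.

In $G(X)$, give $x_t$ the list
$$b(x,t-1),\quad p(x,(t-1)k+1),\ \dots,\ p(x,tk),\quad b(x,t),$$
omitting bridges that do not exist. Give $b(x,t)$ level $t(k+1)$. If color $i$ belongs to class $t$, give $p(x,i)$ level $i+t-1$. Levels increase by one along each list. A first choice of level above $1$ is a bridge, whose other neighbour has a smaller score. The instance is therefore graded. Since $p(x,K)$ has level $L$, Lemma 2 shows that $x_S$ never passes $p(x,K)$.

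We claim that, for every node $x$, one of its clients is matched to some $p(x,i)$. Suppose not. Then $x_1$ passes $p(x,k)$. Assume that $x_t$ passes $p(x,tk)$ for some $t<S$. It cannot also pass $b(x,t)$, since the other neighbour of this bridge has a larger score. So $x_t$ is matched to $b(x,t)$, and $x_{t+1}$ passes $p(x,(t+1)k)$. By induction $x_S$ passes $p(x,K)$, a contradiction.

Let $F(X,x)$ be the least $i$ such that a client of $x$ is matched to $p(x,i)$. This rule is $(T+1)$-local, and $T+1\le r$. By Lemma 3, some system has a unanimous edge. The provider of that edge is matched to two clients, which is impossible. ∎

### 3.2 Proof of Lemma 3

We first choose a set of permitted edges. Its large girth lets us build different parts of a system separately without using any node twice.

**Lemma 4.** *For some $\nu=(2K)^{O(rD)}$ there is a set $\mathcal E$ of $D$-subsets of $[\nu]$, each with a color in $[K]$, such that:*

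1. *the incidence graph of $\mathcal E$ has no cycle of length at most $4r+2$;*
2. *for every $\chi\colon[\nu]\to[K]$, there are a color $i$ and an edge of color $i$ on which $\chi$ is constantly $i$.*

*Proof.* Let $A=16K^{D+1}$, $g=2r+1$, and $\nu=4(KAD^2)^g$. For each color, draw $A\nu$ independent uniform tuples from $[\nu]^D$.

Fix $\chi$, and choose $i$ with $|\chi^{-1}(i)|\ge\nu/K$. The expected number of tuples of color $i$ inside $\chi^{-1}(i)$ is at least $16K\nu$. By a Chernoff bound, there are fewer than $8K\nu$ with probability at most $e^{-2K\nu}$. The probability that this happens for some $\chi$ is at most $K^\nu e^{-2K\nu}<1/2$.

Count a tuple with a repeated entry as a cycle through one tuple. The expected number of cycles through $\ell$ tuples is at most $(KA\nu)^\ell D^{2\ell}\nu^{-\ell}=(KAD^2)^\ell$. The sum over $\ell\le g$ is at most $\nu/2$. So with probability at least $1/2$ there are at most $\nu$ such cycles.

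Choose an outcome with both properties, and delete one tuple from each of these cycles. Since $\nu<8K\nu$, the remaining tuples satisfy both claims. ∎

*Proof of Lemma 3.* For a node $x$ and a color $i$, we define a game $\Gamma(x,i)$ between Alice and Bob. It has $r$ stages, Alice moves first in each stage, and all edges are chosen from $\mathcal E$.

- In stage 1, Alice chooses at most one edge of color $i$ containing $x$. Then Bob chooses, for each other color, at most one edge of that color containing $x$.
- In each later stage, a player considers each node $y$ that this player introduced in the previous stage. For each color other than that of the edge which introduced $y$, the player chooses at most one edge of that color containing $y$.

By Lemma 4(1), the chosen edges form a system $X$, which equals the $r$-view of $x$ in $X$. Bob wins if $F(X,x)=i$. The game is finite, so one player has a winning strategy.

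For each $x$, Bob has a winning strategy for some color. Suppose instead that Alice has one for every color $i$. Build a system stage by stage, letting her strategy for $i$ build the branch of color $i$ at $x$ and treat the other branches as Bob's moves. This is well defined because each of her moves depends only on earlier stages. The result satisfies $F(X,x)\ne i$ for every $i$, which is impossible.

Let $\chi(x)$ be a color for which Bob wins. By Lemma 4(2), some edge $e$ of color $i$ has $\chi(x)=i$ for all $x\in e$. Play the games $\Gamma(x,i)$ for all $x\in e$ simultaneously, with Bob following his winning strategies. In the game of $x$, Alice chooses $e$ in stage 1. In stage $t\ge2$, she copies Bob's moves of stage $t-1$ from the games of all $y\in e\setminus\{x\}$. These moves are legal and have already been determined.

Let $X$ consist of $e$ and all of Bob's edges. It lies within distance $2r+1$ of $e$ in the incidence graph of $\mathcal E$. This ball is a tree, so $X$ is a system. For each $x\in e$, the $r$-view of $x$ in $X$ is the final position of its game. Hence $F(X,x)=i$ for all $x\in e$. ∎

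## 4 Fractional matchings and randomised algorithms

The previous proof used integrality in its last step, and it handled randomness only in very large networks. We now replace Lemma 3 by a counting argument, which has neither drawback.

**Theorem 5.** *Let $S\ge1$, $\Delta\ge33$, and $k=\lfloor(\Delta-29)/4\rfloor$. There is $n_0=\Delta^{O(Sk)}$ such that the following holds for $n\ge n_0$. Suppose an algorithm outputs a stable fractional matching with probability at least $0.9$ on every instance with $S$ classes, maximum degree $\Delta$, and unit loads and capacities. Then it takes at least $Sk-1$ rounds. This holds in every model in which the $T$-round view of a client determines the distribution of its output after $T$ rounds.*

To obtain the form given in Theorem 2, let $\ell=\min\{Sk,\lfloor c\log n/\log\log n\rfloor\}$ for a small constant $c>0$. Apply Theorem 5 with $k'=\min\{k,\ell\}$, degree $4k'+29$, and $S'=\lfloor \ell/k'\rfloor$ classes. Then $S'\le S$ and $\ell/2\le S'k'\le\ell$, and the threshold $(33\ell)^{O(\ell)}$ is at most $n$.

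### 4.1 The construction

Each class will have four times as many clients as it has providers of its own. Its unsaturated clients force half of the next class away from their first choices, so the shortage repeats in that class.

Put
$$d=k+7,\qquad D=4d,\qquad L=Sk,\qquad B=\Delta^{2L+3},\qquad \mu=17B^2 .$$
Class $t$ is a set $C_t$ of $n_t=D\mu\,2^td^{S-t}$ clients. Thus $n_t\ge\mu$ and $n_{t+1}=8n_t/D$. We choose all the bijections below uniformly and independently.

1. For $t\in[S]$ and $j\in[d]$, the group $P_{t,j}$ contains $n_t/D$ providers with $D$ slots each. A bijection from $C_t$ to these slots gives each client of $C_t$ one neighbour in $P_{t,j}$.
2. Let $Q_t=P_{t,k}\cup\dots\cup P_{t,k+7}$. For $t<S$, a bijection from $C_{t+1}$ to $Q_t$ gives each client of $C_{t+1}$ one more neighbour, its *home*.
3. A client of $C_t$ ranks its home first, if it has one, followed by its neighbours in $P_{t,1},\dots,P_{t,d}$ in this order.

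All degrees are at most $D+1=4k+29\le\Delta$. There are $\Delta^{O(Sk)}$ agents, and we pad the instance to size $n$ with isolated providers.

Give the providers in $P_{t,j}$ level $(t-1)k+\min\{j,k\}$. The home of a client of $C_t$ then has level $(t-1)k$, and its other neighbours lie in $C_{t-1}$. The instance is therefore graded. Call a client *tree-like* if its ball of radius $2L$ induces a tree.

**Lemma 5.** *The bijections can be chosen so that:*

1. *for every $t<S$, every set of $n_t/4$ clients of $C_t$ is adjacent to at least half of $Q_t$;*
2. *at least $7n_S/8$ clients of $C_S$ are tree-like.*

*Proof.* Fix $U\subseteq C_t$ with $|U|=n_t/4$ and $W\subseteq Q_t$ with $|W|<|Q_t|/2$. For $k\le j\le k+7$, let $\beta_j$ be the fraction of $P_{t,j}$ that lies in $W$. The mean of these eight numbers is below $1/2$. By the AM–GM inequality, the probability that all neighbours of $U$ in $Q_t$ lie in $W$ is at most
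$$\prod_{j=k}^{k+7}\beta_j^{\,n_t/4}\le 2^{-2n_t}.$$
Since $|Q_t|\le n_t/4$, there are at most $2^{5n_t/4}$ pairs $(U,W)$. Hence (1) fails with probability at most $S\,2^{-3\mu/4}<1/2$.

For (2), fix $v\in C_S$. Reveal the edges incident to agents within distance $2L$ of $v$ one at a time, in breadth-first order. The agents discovered have at most $B$ half-edges in total, so there are at most $B$ steps. Each step pairs a half-edge with a uniform choice among at least $\mu-B$ unused half-edges. The probability that some step reaches an agent that was already discovered is thus at most $B^2/(\mu-B)\le1/16$. If no step does, then $v$ is tree-like. By Markov's inequality, (2) fails with probability at most $1/2$. ∎

### 4.2 Proof of Theorem 5

Fix an instance that satisfies Lemma 5.

**Lemma 6.** *In every stable fractional matching and for every $t$, at least $n_t/4$ clients of $C_t$ are unsaturated.*

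*Proof.* Call a client *displaced* if it has no home or assigns no load to its home. All clients of $C_1$ are displaced.

Suppose at least half of $C_t$ is displaced. These clients assign load only to $P_{t,1}\cup\dots\cup P_{t,d}$, whose total capacity is $dn_t/D=n_t/4$. So at least $n_t/4$ of them are unsaturated.

An unsaturated client passes all its neighbours. If $t<S$, then by Lemma 5(1) and stability, at least half of the providers in $Q_t$ receive no load from class $t+1$. Hence at least half of $C_{t+1}$ is displaced, and the claim follows by induction. ∎

*Proof of Theorem 5.* Suppose the algorithm takes at most $L-2$ rounds. Let $Z$ be the number of tree-like clients of $C_S$ that pass their neighbour in $P_{S,k}$. This neighbour has level $L$, so Lemma 2 gives $\mathbb E[Z]\le 0.1\,n_S$.

Whenever the output is stable, Lemmas 5(2) and 6 give $Z\ge n_S/4-n_S/8=n_S/8$. Therefore $\mathbb E[Z]\ge0.9\,n_S/8>0.1\,n_S$, a contradiction. ∎

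## 5 The cost of tie-breaking

We now consider the mechanisms that make deferred acceptance truthful by breaking ties in advance.

An algorithm is a *tie-breaking mechanism* if, for every graph, score function, and identifier assignment, there are strict orders $\succ_p$ on the neighbours of the providers with two properties.

- If $u$ and $v$ are neighbours of $p$ and $s(u)<s(v)$, then $u\succ_p v$.
- For all lists of the clients, the output is an integral matching that is stable for these orders: if $v$ passes $p$, then $p$ is matched to some $u\succ_p v$.

In a randomised mechanism the orders may also depend on the random bits. For each choice of lists, the second property must then hold with high probability.

The orders need not agree between providers, and the algorithm need not compute them. The definition covers the template of [16] with any coloring algorithm that ignores the lists and succeeds with high probability. It also covers the fractional version of that template, whose output is integral when loads and capacities are $1$.

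**Theorem 6.** *Let $S\ge1$, $\Delta_C\ge5$, $\Delta_P\ge2$, and $h=\lfloor(\Delta_C-3)/2\rfloor$. There is $n_0=(2Sh)^{O(Sh\Delta_P^2)}$ such that, for $n\ge n_0$, the running time $T$ of every deterministic tie-breaking mechanism satisfies*
$$T\ge Sh(\Delta_P-1)\qquad\text{and}\qquad T=\Omega(\log^* n),$$
*even when $G$ is a forest. The same holds for randomised tie-breaking mechanisms when $n\ge2^{n_0^3}$. In particular, $T=\Omega(S\Delta_C\Delta_P+\log^* n)$.*

### 5.1 Priority chains

A *chain of length $\ell$ ending at $v_\ell$* is a path $v_0,p_1,v_1,\dots,p_\ell,v_\ell$ in $G$ with $v_{j-1}\succ_{p_j}v_j$ for all $j$. Let $c(v)$ be the greatest length of a chain ending at $v$. In this section each client has a designated provider of degree one, called its *reserve*.

**Lemma 7.** *Consider a deterministic $T$-round tie-breaking mechanism on a forest with reserves.*

1. *For neighbours $u,v$ of $p$, whether $v\succ_p u$ is determined by the graph, scores, identifiers, and reserves within distance $2T+2$ of $v$.*
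2. *Every client $v$ has $c(v)\le T$.*

*Proof.* In a stable matching no client passes its reserve. We therefore specify lists only as far as the reserve, and complete them in order of identifiers. Clients that we do not mention rank their reserves first.

For (1), let $u$ and $v$ rank $p$ first and their reserves second. No other client can be matched to $p$. By stability, $v$ is matched to $p$ exactly when $v\succ_p u$. The stated information determines the view of $v$ under these lists, and hence its output.

For (2), take a chain of length $\ell\ge1$. For $1\le j<\ell$, let $v_j$ rank $p_j$, then $p_{j+1}$, then its reserve. Let $v_\ell$ rank $p_\ell$ and then its reserve. We compare two lists for $v_0$. Under both, only $v_{j-1}$ and $v_j$ can be matched to $p_j$.

If $v_0$ ranks its reserve first, then by induction each $v_j$ with $j\ge1$ is matched to $p_j$.

Now let $v_0$ rank $p_1$ first and its reserve second. No $v_{j-1}$ can pass $p_j$, because $v_{j-1}\succ_{p_j}v_j$. By induction each $v_{j-1}$ is matched to $p_j$, so $v_\ell$ is not matched to $p_\ell$.

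The output of $v_\ell$ thus depends on the list of $v_0$, which is at distance $2\ell$. Hence $\ell\le T$. ∎

### 5.2 Proof of Theorem 6

We first consider a deterministic mechanism that is correct on all $n_0$-small instances.

**The degree term.** Put $D=\Delta_P$, $J=Sh$, $k=2h$, and $K=Sk=2J$. Take $\nu$ from Lemma 3 with $r=2J(D-1)$, and suppose $T<J(D-1)$.

For a $(K,D)$-system $X$, take $G(X)$ and add a reserve for each client. The names still fit in $[n_0]$ with $n_0=4K\nu$. Clients have degree at most $2h+3\le\Delta_C$, and providers have degree at most $D$. We construct an $r$-local rule that never has a unanimous edge.

Fix a node $x$. For $t<S$, the bridge $b(x,t)$ prefers $x_t$ to $x_{t+1}$. A chain ending at $x_t$ therefore does not arrive through this bridge, and it can be extended through it. Together with Lemma 7(2), this gives
$$0\le c(x_1)\le c(x_2)\le\dots\le c(x_S)\le T<J(D-1).$$

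For $j\in[J]$, the colors $2j-1$ and $2j$ belong to class $t(j)=\lceil j/h\rceil$. Define
$$f_x(j)=1+\left\lfloor \frac{c(x_{t(j)})}{D-1}\right\rfloor .$$
This is a nondecreasing map from $[J]$ to itself, so it has a fixed point. Let $j$ be the least fixed point. Then
$$(j-1)(D-1)\le c(x_{t(j)})<j(D-1).\tag{$*$}$$

Among the longest chains ending at $x_{t(j)}$, select the first in lexicographic order of identifiers. At least one of $p(x,2j-1)$ and $p(x,2j)$ is not the last provider of this chain. Let $F(X,x)$ be the smaller color in $\{2j-1,2j\}$ with this property.

All chains ending at clients of $x$ stay within $T$ hops of $x$. By Lemma 7(1), the $(2T+1)$-view of $x$ determines them. Since $2T+1\le r$, the rule $F$ is $r$-local.

By Lemma 3, some system has a unanimous edge $e$. Let $i$ be its color and $p$ its provider, and put $j=\lceil i/2\rceil$ and $t=t(j)$. Every $x\in e$ satisfies $(*)$ for this $j$.

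Take $x,y\in e$ with $y_t\succ_p x_t$. The chain selected for $y$ does not arrive through $p$. Since $G$ is a forest, adding $p,x_t$ to it gives a chain, so $c(x_t)>c(y_t)$. The $D$ values $c(x_t)$ for $x\in e$ are therefore distinct. But $(*)$ allows only $D-1$ values. This contradiction shows that $T\ge J(D-1)$.

**The term $\log^* n$.** Suppose the mechanism is correct on all $n_1$-small instances, where $n_0\le n_1\le n$. Consider a path on $\lfloor\sqrt{n_1}/2\rfloor$ nodes, with identifiers from $1$ to this number. Make each node a client of class 1 with a reserve, and make each edge a provider named by its endpoints. These names fit in $[n_1]$.

By Lemma 7, each node $v$ can compute $c(v)\in\{0,\dots,T\}$ in $O(T)$ rounds. Suppose adjacent nodes $u,v$ have $u\succ_p v$ at their common provider. No chain arrives at $u$ through $p$, so $c(v)>c(u)$. Thus $c$ is a proper coloring of the path.

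Removing one color per round gives a 3-coloring in $O(T)$ rounds in total. Linial's lower bound for 3-coloring paths and cycles [20] now gives $T=\Omega(\log^* n_1)$.

For a deterministic mechanism, take $n_1=n$. For a randomised one, take $n_1=\lfloor(\log_2 n)^{1/3}\rfloor\ge n_0$ and fix the random bits by Lemma 1. This also fixes the orders $\succ_p$, so we obtain a deterministic tie-breaking mechanism on the $n_1$-small instances. Both arguments apply to it, and $\log^* n_1=\log^* n-O(1)$. ∎
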